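# Augmented Losses for Last-Iterate Convergence in Hidden Monotone Games with Unknown Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a hidden monotone game, each of $N$ players controls a model, and the game is monotone in the models' outputs but not in their parameters. Existing algorithms for this class use the map from parameters to outputs. This map is often unknown, for instance when it sends a policy to its occupancy measure. We ask whether the map is needed, and settle the question for strongly monotone games with exact gradients.

If each player has its own smooth map, it is not needed: a single-loop method converges linearly in the last iterate after a polynomial, dimension-free initial phase. If the players share one unknown map, every randomized algorithm needs exponentially many gradient queries in the dimension, even when all condition numbers are absolute constants.

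Our algorithms build a penalty of augmented Lagrangian type from each player's own loss values. Under an observability condition, this also gives an $O(1/k)$ last-iterate rate for merely monotone games. Under a second-order condition on the latent losses, it reduces equilibrium computation to single-agent optimization for arbitrary parameterizations.

## 1 Introduction

Multi-agent learning is usually carried out over the parameters of policies or neural networks. The resulting games are non-convex, even when the game between the models' outputs is well behaved. Such *hidden games* were introduced by Vlatakis-Gkaragkounis et al. (2019, 2021). Sakos et al. (2023) extended them to $N$ players whose latent game is monotone in the sense of Rosen (1965).

The known way to solve a hidden monotone game is to imitate an algorithm in the latent space. Mladenovic et al. (2022) and Sakos et al. (2023) precondition the gradient with the Jacobian of the representation map. D'Orazio et al. (2025) regress the model's output onto a latent gradient step. These methods need access to the map. In reinforcement learning and revenue management, however, the map depends on unknown transitions or demand distributions (Fatkhullin et al., 2023).

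Map-free guarantees are known for minimization (Zhang et al., 2020; Fatkhullin et al., 2023), potential games (Barakat et al., 2026) and two-player zero-sum games (Daskalakis et al., 2020; Kalogiannis et al., 2025). In each case there is a scalar function to descend, such as the potential or the best-response value. A general monotone game offers no such function. To our knowledge, the following question was open even under strong monotonicity.

> *Can a hidden monotone game be solved efficiently without access to its representation map?*

Our starting point is the augmented Lagrangian (AL) method of Lu et al. (2026) for constrained MDPs. They add squares of value functions to the objective, solve each subproblem only up to an error in function value, and use the latent space only in the analysis. The output is a single policy rather than a mixture. A game has no constraint values to square, so we use each player's *own loss against stored opponents*. This gives a convex latent regularizer that can be evaluated without seeing the latent space.

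**Contribution 1:** In Section 3, we reduce equilibrium computation to polynomially many approximate single-agent minimizations. The representation maps may be arbitrary surjections. The reduction needs each player's latent Hessian to be Lipschitz in the opponents' strategies.

**Contribution 2:** In Section 4, we solve these subproblems by projected gradient descent. This gives a polynomial, dimension-free gradient complexity without assuming that the maps are differentiable.

**Contribution 3:** In Section 5, we give a single-loop method for smooth maps that needs no second-order condition. Its last iterate converges linearly in strongly monotone games, and at rate $O(1/k)$ in observable monotone games.

**Contribution 4:** In Section 5.1, we show that it matters that each player has its own map. With one shared unknown map, the strongly monotone problem in dimension $d$ requires $e^{\Omega(d)}$ queries.

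## 2 Problem Formulation & Background

Player $i\in[N]$ chooses parameters $\theta_i\in\Theta_i$. An unknown map $\chi_i$ sends $\Theta_i$ onto a closed convex set $U_i\subseteq\mathbb R^{d_i}$. We write $\Theta=\prod_i\Theta_i$, $U=\prod_iU_i$ and $\chi(\theta)=(\chi_i(\theta_i))_i$. The loss of player $i$ is $\ell_i(\theta)=f_i(\chi(\theta))$, where the unknown latent loss $f_i$ is differentiable in $u_i$. Define
$$f(v;u)=\sum_i f_i(v_i,u_{-i}),\qquad G(v;u)=\nabla_vf(v;u),\qquad G(u)=G(u;u).$$
All vector norms are Euclidean.

**Assumption 1 (Monotonicity).** There are $\mu\ge0$ and $L>0$ such that, on $U$,
$$\langle G(u)-G(u'),u-u'\rangle\ge\mu\|u-u'\|^2,\qquad \|G(v;u)-G(v';u')\|\le L(\|v-v'\|+\|u-u'\|).$$

If $G$ is $L_0$-Lipschitz, the second condition holds with $L=\sqrt N L_0$. Applying the first condition to profiles that differ in one block shows that $f(\cdot;u)$ is $\mu$-strongly convex. When $\mu>0$, the latent game has a unique Nash equilibrium $u^*$. The Nash gap is
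$$\mathrm{Gap}(\theta)=\sum_i\Big[\ell_i(\theta)-\inf_{\theta_i'}\ell_i(\theta_i',\theta_{-i})\Big].$$

**Problem 1.** Using only the losses $\ell_i$ and the own gradients $F(\theta)=(\nabla_{\theta_i}\ell_i(\theta))_i$, find one profile $\theta$ with $\|\chi(\theta)-u^*\|\le\varepsilon$ (if $\mu>0$) or $\mathrm{Gap}(\theta)\le\varepsilon$ (if $\mu=0$).

Algorithms may query any profile, and they know the constants in the assumptions.

Gradient play does not solve Problem 1. Let each player choose a point in the disk of radius 2 in $\mathbb C$, with $\chi_i(x)=xe^{-\mathrm i|x|^2/2}$ and
$$f_1=\tfrac12|u_1|^2+\mathrm{Re}(\bar u_1u_2),\qquad f_2=\tfrac12|u_2|^2-\mathrm{Re}(\bar u_1u_2).$$
Here $\mu=1$ and $u^*=0$. If $|\theta_1|=1$ and $\theta_2=\mathrm i\theta_1$, then $G(u)=(1+\mathrm i)u$. The radial and tangential derivatives of $\chi_j$ are $(1-\mathrm i)u_j$ and $\mathrm iu_j$, so $F(\theta)=\mathrm i\theta$. The flow $\dot\theta=-F(\theta)$ therefore circles forever.

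## 3 Augmented Loss Framework

Fix *probe* profiles $\omega^1,\dots,\omega^n\in\Theta$ and a parameter $\beta\ge0$. Player $i$ forms the penalty
$$P_i(\theta_i)=\frac1n\sum_{j=1}^n\Big[\ell_i(\theta_i,\omega^j_{-i})+\frac\beta2\,\ell_i(\theta_i,\omega^j_{-i})^2\Big].$$
Like an AL term, it has a linear and a quadratic part, and it is computed from loss values alone. It also factors through the latent space as $P_i=h_i\circ\chi_i$. Let $P=\sum_iP_i$ and $h=\sum_ih_i$.

**Assumption 2 (Observability).** The function $h$ is $L$-smooth and $\nu$-strongly convex on $U$, where $\nu>0$ and $\mu\le\nu\le L$.

For $s\in[0,1]$, the *augmented game* has losses $(1-s)\ell_i+sP_i$. Its latent operator and monotonicity modulus are
$$G^s=(1-s)G+s\nabla h,\qquad m_s=(1-s)\mu+s\nu .$$
When $m_s>0$, it has a unique latent equilibrium $u^*_s$. Let $B>0$ be an upper bound on $\|G(u_s^*)-\nabla h(u_s^*)\|$ over all such $s$.

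**Proposition 1.** Suppose Assumption 1 holds.

1. If $\mu>0$, take $\beta=0$ and one arbitrary probe $\theta^0$. Then Assumption 2 holds with $\nu=\mu$, and any positive $B\ge L\|G(\chi(\theta^0))\|/\mu$ is valid.
2. Suppose that $U$ has diameter $D$, that $0\le f_i\le1$, that $\|G(v;u)\|\le\Gamma$, and that each $f_i$ is $C^2$ in $u_i$. Suppose also that, with $w^j=\chi(\omega^j)$,
$$\frac1n\sum_j\big[\nabla_if_i\nabla_if_i^\top+\nabla_{ii}^2f_i\big](u_i,w^j_{-i})\succeq\nu I\quad\text{for all }i\text{ and }u_i\in U_i .$$
Take $\beta=1$. Then Assumption 2 holds after replacing $L$ by $2L+\Gamma^2$, and $B=3\Gamma$ is valid.

So observability is automatic in strongly monotone games. In a merely monotone game, it asks that every latent direction affect the player's own loss against some probe, to first or second order. The quadratic term is what covers losses that are linear in the player's own strategy, as in rock-paper-scissors.

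At $s=1$ the players are decoupled, and we decrease $s$ gradually from there. For $\beta=0$, this homotopy is the linear tracing procedure of Harsanyi (1975). We follow it by fictitious play (Brown, 1951) with geometric forgetting, because a best response does not depend on the parameterization.

We first assume a solver $\texttt{Oracle}(\Psi,\delta)$ that returns $\theta_i$ with $\Psi(\theta_i)\le\inf\Psi+\delta$.

---

**Algorithm 1: Fictitious play on augmented losses**

**Input:** final weight $\bar s\in[0,1)$ with $m:=m_{\bar s}>0$, and accuracy $\zeta>0$. With $\rho$ from Assumption 3 below, set
$$\kappa=\frac Lm,\quad \alpha=\frac1{4\kappa^2},\quad K=2\lceil16\kappa^3\log(16\kappa)\rceil,\quad \delta(r)=\frac{mr^2}{2048\kappa^3},$$
$$r_0=\min\Big\{\frac{m^2}{8L\rho},\frac{2B}m\Big\},\quad T=\Big\lceil\frac{2B}{mr_0}\Big\rceil,\quad T'=\max\Big\{0,\Big\lceil\log_2\frac{r_0}\zeta\Big\rceil\Big\}.$$

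1. Set $\theta_i=\texttt{Oracle}(P_i,\delta(r_0)/N)$ for all $i$. Let the belief $\sigma$ be the point mass $\mathbf 1_\theta$.
2. For $t=1,\dots,T+T'$, set $s_t=\max\{\bar s,1-t/T\}$ and $r_t=2^{-\max\{0,t-T\}}r_0$, and repeat $K$ times:
   - For all $i$, set $\theta_i=\texttt{Oracle}\big((1-s_t)\,\mathbb E_{\omega\sim\sigma}\ell_i(\cdot,\omega_{-i})+s_tP_i,\ \delta(r_t)/N\big)$.
   - Set $\sigma\leftarrow(1-\alpha)\sigma+\alpha\mathbf 1_\theta$.
3. **Return** the last profile $\theta$.

---

**Assumption 3 (Lipschitz own curvature).** Each $f_i$ is $C^2$ in $u_i$, and
$$\|\nabla^2_{ii}f_i(v_i,u_{-i})-\nabla^2_{ii}f_i(v_i,u'_{-i})\|\le\rho\|u-u'\|.$$

**Theorem 1.** Under Assumptions 1–3, for arbitrary sets $\Theta_i$ and surjections $\chi_i$, Algorithm 1 returns $\theta$ with $\|\chi(\theta)-u^*_{\bar s}\|\le\zeta$. The number of oracle calls per player is
$$O\Big(\kappa^3\log(2\kappa)\Big[\frac{\rho LB}{m^3}+\log\Big(2+\frac B{m\zeta}\Big)\Big]\Big).$$

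*Proof sketch.* We lift the iterates to $U$ and track the suboptimality of $u_s^*$ for the objective defined by the current belief. Fictitious play adds a whole loss function to this objective, rather than its linearization. The new function's curvature increases the potential, while forgetting removes the average curvature of the old functions.

If the belief is concentrated near $u_s^*$, these two effects cancel up to a third-order term. Strong monotonicity then gives a contraction. Decreasing $s$ slowly keeps the belief concentrated. The full proof is in Appendix B. ∎

## 4 Instantiating the Oracle: Non-Smooth Maps

### 4.1 Solving the Subproblem

Each subproblem is a strongly convex latent function composed with $\chi_i$. Gradient descent solves it under a standard hidden convexity condition.

**Assumption 4 (Lipschitz inverse).** Each $\Theta_i$ is closed and convex. The functions $\ell_i(\cdot,\omega_{-i})$ and $P_i$ are $\bar L$-smooth. For every $\theta_i$ and $u_i'\in U_i$, some $\theta_i'\in\chi_i^{-1}(u_i')$ satisfies $\|\theta_i'-\theta_i\|\le a\|u_i'-\chi_i(\theta_i)\|$.

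For example, the last condition holds when each player runs a tabular policy in its own MDP with a fully supported initial distribution (Zhang et al., 2020).

**Lemma 1** (after Zhang et al., 2020; Fatkhullin et al., 2023). Under Assumptions 1, 2 and 4, a projected gradient step of size $1/\bar L$ on a subproblem of Algorithm 1 multiplies its suboptimality by at most $1-\min\{1/2,\ m/(8a^2\bar L)\}$.

### 4.2 Putting Everything Together

**Corollary 1.** Suppose Assumptions 1, 3 and 4 hold, and implement the oracle by projected gradient descent.

1. In case 1 of Proposition 1, Algorithm 1 finds $\theta$ with $\|\chi(\theta)-u^*\|\le\varepsilon$ using $\mathrm{poly}(L,\rho,B,1/\mu,a,\bar L,\log(N/\varepsilon))$ gradient evaluations per player.
2. In case 2, it finds $\theta$ with $\mathrm{Gap}(\theta)\le\varepsilon$ using $\mathrm{poly}(L,\rho,\Gamma,D,1/\nu,a,\bar L,n,\log N,1/\varepsilon)$ loss and gradient evaluations per player.

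**Comparison to prior work:** D'Orazio et al. (2025) also reduce hidden strongly monotone problems to scalar minimization. Their surrogate is a squared distance in the latent space, so it requires evaluating $\chi$ and $G$. Our subproblems contain only the losses $\ell_i$. Kalogiannis et al. (2025) work with Lipschitz-invertible maps in two-player zero-sum games. Without strong concavity, they regularize with the latent variable itself. Corollary 1 covers general-sum games with any number of players and never accesses that variable.

## 5 Handling Smooth Maps

For smooth maps, we can drop Assumption 3, the inner loop and the belief. Let $J(\theta)$ be the Jacobian of $\chi$.

**Assumption 5 (Smooth maps).** Each $\Theta_i$ is closed and convex, $\|J\|\le b$, and $J$ is $\Lambda$-Lipschitz. The fields $F$ and $\nabla P$ are $\bar L$-Lipschitz. In addition, one of the following holds.

- (a) $J$ is square, $\|J^{-1}\|\le a$, and $\|\theta-\theta'\|\le a\|\chi(\theta)-\chi(\theta')\|$.
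- (b) $\Theta$ and $U$ are whole Euclidean spaces, and $JJ^\top\succeq a^{-2}I$.

Case (b) allows overparameterization, with the singular value bounds used by Sakos et al. (2023). We enlarge the constants if necessary so that $\Lambda\ge L/(a^2B)$ and $\bar L\ge\nu/a^2$. Define
$$F^s=(1-s)F+s\nabla P,\qquad \eta=\frac1{2\bar L},\qquad c_0=\frac1{16a^3\Lambda},\qquad \gamma=\frac1{32a^2\bar L},\qquad\lambda=\frac{c_0\gamma}{3bB}.$$
Let $\Pi$ be the projection onto $\Theta$, and let $\mathcal N$ denote normal cones.

---

**Algorithm 2: Extragradient on augmented losses**

1. By projected gradient descent on $P$ from some $\theta^0$, find $\theta_0$ and $\xi_0\in\nabla P(\theta_0)+\mathcal N_\Theta(\theta_0)$ with $\|\xi_0\|\le c_0\nu$. Set $s_0=1$.
2. For $k=0,1,\dots$, where subscripts now index iterations, set
$$\bar\theta=\Pi(\theta_k-\eta\xi_k),\qquad\theta_{k+1}=\Pi\big(\theta_k-\eta F^{s_k}(\bar\theta)\big),\qquad s_{k+1}=\max\{0,\ s_k-\lambda m_{s_k}^2\},$$
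$$\xi_{k+1}=(\theta_k-\theta_{k+1})/\eta-F^{s_k}(\bar\theta)+F^{s_{k+1}}(\theta_{k+1}).$$

---

In the main loop, each player uses only its own loss and gradient, against the current opponents and the probes. The update is a variant of extragradient (Korpelevich, 1976) that reuses the last normal vector, as in Cai et al. (2024). The schedule is a Tikhonov continuation (see Facchinei and Pang, 2003).

**Theorem 2.** Suppose Assumptions 1, 2 and 5 hold. Step 1 of Algorithm 2 takes at most $1+4\bar L\|\nabla h(\chi(\theta^0))\|^2/(c_0^2\nu^3)$ gradient steps. Let $u_k=\chi(\theta_k)$.

1. If $\mu>0$, then for all $k\ge k_0:=\lceil1/(\lambda\mu^2)\rceil$,
$$\|u_k-u^*\|\le\frac BL\Big(1-\frac{\mu}{32a^2\bar L}\Big)^{k-k_0}.$$
2. If $\mu=0$, then for all $k\ge0$,
$$\mathrm{dist}\big(0,\ G(u_k)+\mathcal N_U(u_k)\big)\le\frac{3B}{1+\lambda\nu^2k}.$$
If $U$ has diameter $D$, then $\mathrm{Gap}(\theta_k)$ is at most $D$ times this bound.

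The proof is in Appendix D. It rests on the fact that reparameterization violates monotonicity only in proportion to the current residual. The continuation keeps the residual small enough for the modulus $m_s$ to absorb this violation.

### 5.1 Shared Representations

With the choice in Proposition 1.1, $\nabla P_i(\theta_i)$ is the $i$-th block of $F(\theta_i,\theta^0_{-i})$. Algorithm 2 therefore solves strongly monotone games using only queries to the field $F=J^\top(G\circ\chi)$.

The same field is defined when a single map $\chi$ produces all latent coordinates. This occurs when players share parameters, and in temporal-difference learning. In this setting an algorithm can no longer freeze the opponents, and the problem becomes intractable.

**Theorem 3.** There are absolute constants $c,C>0$ with the following property. Let $d\ge C$, and consider any randomized algorithm that makes at most $e^{cd}$ queries to $F$. Then there are a smooth diffeomorphism $\chi$ of $\mathbb R^d$ and an operator $G$ on $\mathbb R^d$ such that:

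- $\|J\|$, $\|J^{-1}\|$ and the Lipschitz constant of $J$ are at most $C$;
- $G$ is $c$-strongly monotone, $G$ and $F$ are $C$-Lipschitz, and $\|G(\chi(0))\|\le C$;
- with probability at least $1/2$, the output $\hat\theta$ satisfies $\|F(\hat\theta)\|\ge1$ and $\|\chi(\hat\theta)-u^*\|\ge c$.

This $G$ is the operator of a $d$-player latent game with scalar strategies and losses $f_i(u)=\int_0^{u_i}G_i(t,u_{-i})\,dt$. If $\chi$ acted separately on each player, Theorem 2 would solve the instance with $\mathrm{poly}(d)$ queries.

*Proof sketch.* We embed a subspace of codimension 4 as a spiral, along which a strongly monotone linear operator pulls back to a field with no zero. We then arrange for $F$ to equal one fixed, rotation-symmetric field on a thin cone around the subspace. Kirszbraun's theorem extends the latent operator to all of $\mathbb R^d$. After a random rotation, each query leaves the cone with exponentially small probability. The full proof is in Appendix E. ∎

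**Comparison to prior work:** Sakos et al. (2023) obtain a linear rate in strongly monotone games by applying the pseudo-inverse of $J^\top J$ at each step. Theorem 2 obtains a linear rate with no access to $J$.

For merely monotone games, they prove an $O(\log t/\sqrt t)$ rate for a latent average, and note that a preimage of this average cannot be computed efficiently in general. Under observability, our $O(1/k)$ rate holds for the iterate itself. This is the optimal order for smooth convex-concave games that are not hidden (Ouyang and Xu, 2021). Their analysis allows noisy gradients, whereas Theorem 2 uses exact ones.

Exponential query lower bounds are known for unstructured fixed-point and min-max problems (Hirsch et al., 1989; Bernasconi et al., 2026). Theorem 3 applies to problems that are one well-conditioned change of variables away from strongly monotone. Its spiral is inspired by Tsitsiklis and Van Roy (1997), who used a spiral to show that one particular algorithm diverges.

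## 6 Conclusion

We determined when a hidden strongly monotone game with smooth maps can be solved from exact gradients without knowing its representation. Polynomially many queries suffice when each player has its own map, and exponentially many can be necessary when the map is shared.

For merely monotone games our answer is partial. The bounds depend polynomially on $1/\nu$, and we do not know whether observability can be removed. Other open directions are optimal rates with noisy gradients, and whether Theorem 1 needs Assumption 3.

## References

- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- A. Barakat, I. Panageas, A. Varvitsiotis. Convex Markov games and beyond: New proof of existence, characterization and learning algorithms for Nash equilibria. arXiv:2602.12181, 2026.
- M. Bernasconi, M. Castiglioni, A. Celli, A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.
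- G. Brown. Iterative solution of games by fictitious play. In *Activity Analysis of Production and Allocation*, 1951.
- Y. Cai, A. Oikonomou, W. Zheng. Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion. ICML, 2024.
- C. Daskalakis, D. Foster, N. Golowich. Independent policy gradient methods for competitive reinforcement learning. NeurIPS, 2020.
- R. D'Orazio, D. Vucetic, Z. Liu, J. L. Kim, I. Mitliagkas, G. Gidel. Solving hidden monotone variational inequalities with surrogate losses. ICLR, 2025.
- F. Facchinei, J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.
- I. Fatkhullin, N. He, Y. Hu. Stochastic optimization under hidden convexity. arXiv:2401.00108, 2023.
- J. Harsanyi. The tracing procedure. *International Journal of Game Theory*, 1975.
- M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 1989.
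- F. Kalogiannis, E.-V. Vlatakis-Gkaragkounis, I. Gemp, G. Piliouras. Solving zero-sum convex Markov games. arXiv:2506.16120, 2025.
- M. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fundamenta Mathematicae*, 1934.
- G. Korpelevich. The extragradient method for finding saddle points and other problems. *Matecon*, 1976.
- M. Lu, M. Q. Lin, M. Chen, S. Vaswani. Augmented Lagrangian method for last-iterate convergence for constrained MDPs. arXiv:2605.11694, 2026.
- A. Mladenovic, I. Sakos, G. Gidel, G. Piliouras. Generalized natural gradient flows in hidden convex-concave games and GANs. ICLR, 2022.
- Y. Ouyang, Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Mathematical Programming*, 2021.
- J. Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. *Econometrica*, 1965.
- I. Sakos, E.-V. Vlatakis-Gkaragkounis, P. Mertikopoulos, G. Piliouras. Exploiting hidden structures in non-convex games for convergence to Nash equilibrium. NeurIPS, 2023.
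- J. Tsitsiklis, B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 1997.
- E.-V. Vlatakis-Gkaragkounis, L. Flokas, G. Piliouras. Poincaré recurrence, cycles and spurious equilibria in gradient-descent-ascent for non-convex non-concave zero-sum games. NeurIPS, 2019.
- E.-V. Vlatakis-Gkaragkounis, L. Flokas, G. Piliouras. Solving min-max optimization with hidden structure via gradient descent ascent. NeurIPS, 2021.
- J. Zhang, A. Koppel, A. S. Bedi, C. Szepesvári, M. Wang. Variational policy gradient method for reinforcement learning with general utilities. NeurIPS, 2020.

# Supplementary Material

## A Definitions

A function is $L$-smooth if its gradient is $L$-Lipschitz. The Bregman divergence of $\phi$ is
$$\mathcal D_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle.$$
The normal cone is $\mathcal N_U(u)=\{z:\langle z,v-u\rangle\le0\text{ for all }v\in U\}$. The equilibrium $u_s^*$ is characterized by $-G^s(u_s^*)\in\mathcal N_U(u_s^*)$. Together with strong monotonicity, this gives
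$$\langle g,u-u_s^*\rangle\ge m_s\|u-u_s^*\|^2\qquad\text{for all }u\in U,\ g\in G^s(u)+\mathcal N_U(u).\tag{1}$$
Convexity of $f(\cdot;u)$ gives, for $u=\chi(\theta)$,
$$\mathrm{Gap}(\theta)\le\sup_{v\in U}\langle G(u),u-v\rangle.\tag{2}$$

## B Proofs for the Augmented Loss Framework

**Proof of Proposition 1.** In case 1, let $u^0=\chi(\theta^0)$. Then $h=f(\cdot;u^0)$ is $\mu$-strongly convex and $L$-smooth. Since $G^s(u^0)=G(u^0)$, (1) gives $\|u_s^*-u^0\|\le\|G(u^0)\|/\mu$. The bound on $B$ follows from
$$\|G(u)-\nabla h(u)\|=\|G(u;u)-G(u;u^0)\|\le L\|u-u^0\|.$$

In case 2, $\nabla h_i$ and $\nabla^2h_i$ are the averages over the probes of
$$(1+f_i)\nabla_if_i\qquad\text{and}\qquad\nabla_if_i\nabla_if_i^\top+(1+f_i)\nabla^2_{ii}f_i.$$
Since $1\le1+f_i\le2$, we get $\|\nabla h\|\le2\Gamma$ and $\nu I\preceq\nabla^2h\preceq(\Gamma^2+2L)I$. ∎

**Lemma 2.** If $m_s,m_{s'}\ge m>0$, then $\|u_s^*-u_{s'}^*\|\le B|s-s'|/m$.

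*Proof.* Let $z=u_s^*-u_{s'}^*$. We have $\langle G^s(u_s^*),z\rangle\le0$. By (1),
$$m\|z\|^2\le\langle G^{s'}(u_s^*)-G^s(u_s^*),z\rangle\le B|s-s'|\,\|z\|.\qquad∎$$

Now fix $s\ge\bar s$, and identify beliefs with their images under $\chi$. Let $\phi_w=(1-s)f(\cdot;w)+sh$. This function is $m$-strongly convex and $L$-smooth. Its gradient is $L$-Lipschitz in $w$, and $\nabla\phi_v(v)=G^s(v)$. For a belief $\sigma$, define
$$H_\sigma=\mathbb E_{w\sim\sigma}\phi_w,\qquad E(\sigma)=H_\sigma(u_s^*)-\min_UH_\sigma,\qquad W(\sigma)=\mathbb E_{w\sim\sigma}\|w-u_s^*\|.$$
The function $H_\sigma$ is a sum over players, and each $\chi_i$ is onto. Hence a round with accuracy $\delta/N$ per player produces $u=\chi(\theta)$ with $H_\sigma(u)\le\min_U H_\sigma+\delta$. This is the only property of $\chi$ that we use.

**Lemma 3 (One round).** Let $u$ be such a point, let $\sigma^+=(1-\alpha)\sigma+\alpha\mathbf 1_u$, and let $q=1/(8\kappa^3)$. If $\rho\,\mathbb E_{w\sim\sigma^+}\|w-u\|\le m/2$, then
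$$E(\sigma^+)\le(1-q)E(\sigma)+\delta.$$

*Proof.* Let $v$ and $v^+$ minimize $H_\sigma$ and $H_{\sigma^+}$ on $U$. Write $E=E(\sigma)$ and $E^+=E(\sigma^+)$, and put
$$\Delta=\|v^+-v\|,\qquad e=\|u-v\|,\qquad x=\|v^+-u_s^*\|.$$
Strong convexity gives $e^2\le2\delta/m$ and $H_\sigma(v^+)\ge H_\sigma(v)+\frac m2\Delta^2$. Since $H_{\sigma^+}=(1-\alpha)H_\sigma+\alpha\phi_u$,
$$E^+\le(1-\alpha)\Big(E-\frac m2\Delta^2\Big)+\alpha\Big[\langle\nabla\phi_u(v^+),u_s^*-v^+\rangle+\mathcal D_{\phi_u}(u_s^*,v^+)\Big].\tag{3}$$

We first bound the inner product. We have $\|\nabla\phi_u(v^+)-G^s(v^+)\|\le L(\Delta+e)$. By (1) and Young's inequality,
$$\langle\nabla\phi_u(v^+),u_s^*-v^+\rangle\le-mx^2+L(\Delta+e)x\le-\frac m2x^2+\frac{L^2}m(\Delta^2+e^2).$$

Next we bound the divergence. Let $\mathcal D^+=\mathcal D_{H_{\sigma^+}}(u_s^*,v^+)$. Assumption 3 gives
$$\mathcal D_{\phi_u}(u_s^*,v^+)\le\mathcal D_{\phi_w}(u_s^*,v^+)+\frac\rho2\|u-w\|x^2.$$
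Averaging over $w\sim\sigma^+$ yields $\mathcal D_{\phi_u}(u_s^*,v^+)\le\mathcal D^++\frac m4x^2$.

Smoothness gives $\mathcal D^+\le\frac L2x^2$, and optimality of $v^+$ gives $\mathcal D^+\le E^+$. Hence
$$\mathcal D^+-\frac m4x^2\le\Big(1-\frac1{2\kappa}\Big)E^+.$$

Substitute these bounds into (3). Since $\alpha L^2/m=m/4\le(1-\alpha)m/2$, the terms in $\Delta^2$ have a nonpositive sum. Since $\alpha/(2\kappa)=q$, we are left with
$$(1-\alpha+q)E^+\le(1-\alpha)E+\delta/2.$$
The claim follows because $3/4\le1-\alpha+q\le1$. ∎

**Lemma 4 (One stage).** Suppose $W(\sigma_0)\le r$ and $8L\rho r\le m^2$. After $K$ rounds with $\delta=\delta(r)$, we have $W(\sigma_K)\le r/2$, and the last profile is within latent distance $r/4$ of $u_s^*$.

*Proof.* We have $\|\nabla H_{\sigma_0}(u_s^*)-G^s(u_s^*)\|\le Lr$. So for every $v\in U$,
$$H_{\sigma_0}(v)-H_{\sigma_0}(u_s^*)\ge-Lr\|v-u_s^*\|+\frac m2\|v-u_s^*\|^2.$$
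This gives $E(\sigma_0)\le m\kappa^2r^2/2$. Note that $\delta=qmr^2/256$. We prove by induction that
$$E(\sigma_k)\le(1-q)^k\,\frac{m\kappa^2r^2}2+\frac\delta q,\qquad W(\sigma_k)\le2\kappa r.$$

Assume both bounds hold at $k$. By strong convexity, the response $u_k$ to $\sigma_k$ satisfies
$$\|u_k-u_s^*\|\le\sqrt{2E(\sigma_k)/m}+\sqrt{2\delta/m}\le(1-q)^{k/2}\kappa r+r/8\le2\kappa r.\tag{4}$$
Hence $W(\sigma_{k+1})\le2\kappa r$, and
$$\rho\,\mathbb E_{w\sim\sigma_{k+1}}\|w-u_k\|\le4\rho\kappa r\le m/2.$$
Lemma 3 completes the induction.

By the choice of $K$, we have $(1-q)^{K/4}\le1/(16\kappa)$. So (4) gives $\|u_k-u_s^*\|\le r/4$ for $k\ge K/2$. Since $\alpha\ge q$,
$$W(\sigma_K)\le(1-\alpha)^{K/2}\,2\kappa r+r/4\le r/2.\qquad∎$$

**Proof of Theorem 1.** After Step 1, $W\le r_0/2$ with respect to $u_1^*=\arg\min_Uh$. We claim that stage $t$ starts with $W\le r_t$ with respect to $u^*_{s_t}$.

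For $t\le T$, the preceding stage (or Step 1) ended with $W\le r_0/2$. By Lemma 2, the equilibrium then moves by at most $B/(mT)\le r_0/2$. For $t>T$, the weight stays at $\bar s$, and the preceding stage ended with $W\le r_{t-1}/2=r_t$.

Thus Lemma 4 applies at every stage, and the output is within $r_{T+T'}/4\le\zeta$ of $u_{\bar s}^*$. Each player makes $1+K(T+T')$ oracle calls, where $T\le2+16\rho LB/m^3$ and $r_0\le2B/m$. ∎

## C Proofs for Non-Smooth Maps

**Proof of Lemma 1.** Write the subproblem as $\Psi=H_i\circ\chi_i$, where $H_i$ is $m$-strongly convex with minimizer $v$ on $U_i$. Let $u=\chi_i(\theta_i)$ and $\Delta=H_i(u)-H_i(v)$, so that $\|u-v\|^2\le2\Delta/m$. By smoothness, the projected gradient step $\theta_i^+$ satisfies
$$\Psi(\theta_i^+)\le\Psi(\theta_i')+\bar L\|\theta_i'-\theta_i\|^2\qquad\text{for all }\theta_i'\in\Theta_i.$$
Take the preimage $\theta_i'$ of $(1-\tau)u+\tau v$ given by Assumption 4. The new suboptimality is then at most $(1-\tau+2a^2\bar L\tau^2/m)\Delta$. Choose $\tau=\min\{1,m/(4a^2\bar L)\}$. ∎

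**Proof of Corollary 1.** In case 1, use $\bar s=0$ and $\zeta=\varepsilon$. In case 2, the identity $G=G^s+s(G-\nabla h)$ gives, for all $u,v\in U$,
$$\langle G(u),u-v\rangle\le sBD+(2LD+\Gamma)\|u-u_s^*\|.$$
By (2), it suffices to use $\bar s=\min\{1/2,\varepsilon/(2BD)\}$ and $\zeta=\varepsilon/(4LD+2\Gamma)$.

Theorem 1 bounds the number of rounds, and hence the support size of the belief. Start each subproblem at the previous profile. Its initial suboptimality is at most $\|\nabla H_\sigma(u)\|^2/(2m)$.

In case 2, $\|\nabla H_\sigma\|\le2\Gamma$. In case 1, we start the first subproblem at $\theta^0$. By (4) and the proof of Proposition 1, all profiles lie within latent distance $B/L+2\kappa r_0$ of $\chi(\theta^0)$. So $\|\nabla H_\sigma(u)\|\le3B+4\kappa Lr_0$.

By Lemma 1, each subproblem takes $O(1+a^2\bar L/m)$ steps, times a logarithm of the stated parameters. ∎

## D Proofs for Smooth Maps

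Call $\xi$ an *$s$-residual at $\theta$* if $\xi\in F^s(\theta)+\mathcal N_\Theta(\theta)$.

**Lemma 5.** Let $\xi$ be an $s$-residual at $\theta$, and let $u=\chi(\theta)$. Then $\xi=J(\theta)^\top g$ for some $g\in G^s(u)+\mathcal N_U(u)$ with $\|g\|\le a\|\xi\|$. If $\xi'$ is an $s$-residual at $\theta'$ and $u'=\chi(\theta')$, then
$$\langle\xi-\xi',\theta-\theta'\rangle\ge m_s\|u-u'\|^2-\frac{a\Lambda}2(\|\xi\|+\|\xi'\|)\|\theta-\theta'\|^2.\tag{5}$$

*Proof.* In case (b), the normal cones are trivial and the first claim is the chain rule.

In case (a), let $z\in\mathcal N_\Theta(\theta)$ and $v\in U$. The curve $t\mapsto\chi^{-1}(u+t(v-u))$ stays in $\Theta$ and has initial velocity $J^{-1}(v-u)$. Hence $\langle J^{-\top}z,v-u\rangle\le0$, which means that $J^{-\top}z\in\mathcal N_U(u)$. So $g=J^{-\top}\xi$ has the required properties.

For (5), write the left side as
$$\langle g,J(\theta)(\theta-\theta')\rangle-\langle g',J(\theta')(\theta-\theta')\rangle.$$
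Each Jacobian-vector product is within $\frac\Lambda2\|\theta-\theta'\|^2$ of $u-u'$. Finally, $\langle g-g',u-u'\rangle\ge m_s\|u-u'\|^2$. ∎

**Lemma 6.** Let $m_s>0$, and let $\xi$ be an $s$-residual at $\theta$ with $\|\xi\|\le c_0m_s$. Set
$$\bar\theta=\Pi(\theta-\eta\xi),\quad\theta^+=\Pi(\theta-\eta F^s(\bar\theta)),\quad p=\frac{\theta-\theta^+}\eta,\quad\xi^+=p-F^s(\bar\theta)+F^s(\theta^+).$$
Then $\xi^+$ is an $s$-residual at $\theta^+$, and $\|\xi^+\|\le(1-\gamma m_s)\|\xi\|$.

*Proof.* The first claim is the optimality condition of the projection. Since $\Pi$ is nonexpansive,
$$\|\xi^+-p\|\le\bar L\|\theta^+-\bar\theta\|\le\bar L\|\theta^+-\theta+\eta\xi\|=\tfrac12\|\xi-p\|.\tag{6}$$
Also, $\theta=\Pi(\theta+\eta\xi-\eta F^s(\theta))$ and $\|\bar\theta-\theta\|\le\eta\|\xi\|$. Therefore
$$\|p\|\le\|\xi-F^s(\theta)+F^s(\bar\theta)\|\le\tfrac32\|\xi\|.$$
With (6), this gives $\|\xi^+\|\le3\|\xi\|$.

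We claim that $\|\chi(\theta)-\chi(\theta^+)\|\ge\eta\|p\|/(2a)$. In case (a), this follows directly from Assumption 5. In case (b), $p=F^s(\bar\theta)$ lies in the row space of $J(\bar\theta)$, so $\|J(\bar\theta)p\|\ge\|p\|/a$. On the segment $[\theta,\theta^+]$, the Jacobian differs from $J(\bar\theta)$ by at most $\frac52\Lambda\eta\|\xi\|\le\frac1{2a}$. Here we used $m_s\le\nu\le a^2\bar L$. This proves the claim.

Now (5) gives
$$\langle\xi-\xi^+,p\rangle\ge\eta\|p\|^2\Big(\frac{m_s}{4a^2}-2a\Lambda\|\xi\|\Big)\ge\frac{\eta m_s}{8a^2}\|p\|^2=2\gamma m_s\|p\|^2.$$
Using (6) and $4\gamma m_s\le1/8$, we obtain
$$\begin{aligned}\|\xi\|^2-\|\xi^+\|^2&=\|\xi-p\|^2-\|\xi^+-p\|^2+2\langle\xi-\xi^+,p\rangle\\&\ge4\gamma m_s\big(\|\xi-p\|^2+\|p\|^2\big)\ge2\gamma m_s\|\xi\|^2.\qquad∎\end{aligned}$$

**Proof of Theorem 2.** *Initialization.* Consider a projected gradient step $\theta\to\theta^+$ on $P$ with step size $1/\bar L$. The vector
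$$\xi=\bar L(\theta-\theta^+)+\nabla P(\theta^+)-\nabla P(\theta)$$
is a $1$-residual at $\theta^+$. The step decreases $P$ by at least $\frac{\bar L}2\|\theta-\theta^+\|^2\ge\|\xi\|^2/(8\bar L)$. The total decrease is at most $\|\nabla h(\chi(\theta^0))\|^2/(2\nu)$, which gives the stated number of steps.

*Invariant.* We show by induction that $\xi_k$ is an $s_k$-residual at $\theta_k$ with $\|\xi_k\|\le c_0m_{s_k}$. Our normalization gives $ac_0\le B/(16L)$. Since $\nu\le L$ and $ab\ge1$, it follows that
$$ac_0\nu\le B,\qquad c_0\nu\le bB,\qquad\lambda\nu^2\le\gamma\nu/3<1.$$
In particular, $m_{s_k}$ stays positive.

Suppose a point $\theta$ has an $s$-residual of norm at most $c_0m_s$. By Lemma 5 and (1), $\|\chi(\theta)-u_s^*\|\le ac_0\le B/(16L)$. Since $G-\nabla h$ is $3L$-Lipschitz,
$$\|(G-\nabla h)(\chi(\theta))\|\le2B.\tag{7}$$

Let $m=m_{s_k}$ and $\Delta=s_k-s_{k+1}\le\lambda m^2$. Lemma 6 gives an $s_k$-residual $\xi^+$ at $\theta_{k+1}$ with norm at most $c_0m(1-\gamma m)$. The vector $\xi_{k+1}=\xi^++\Delta\,(F-\nabla P)(\theta_{k+1})$ is then an $s_{k+1}$-residual. By (7),
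$$\|\xi_{k+1}\|\le c_0m-c_0\gamma m^2+2bB\Delta\le c_0m-bB\Delta\le c_0(m-\nu\Delta)\le c_0m_{s_{k+1}}.$$

*The case $\mu>0$.* The weight decreases by at least $\lambda\mu^2$ per step until it reaches zero, so $s_k=0$ for $k\ge k_0$. From then on, Lemma 6 gives $\|\xi_k\|\le c_0\mu(1-\gamma\mu)^{k-k_0}$. Lemma 5 and (1) give $\|u_k-u^*\|\le a\|\xi_k\|/\mu$, and $ac_0\le B/L$.

*The case $\mu=0$.* Here $s_{k+1}=s_k(1-\lambda\nu^2s_k)$, so $1/s_k\ge1+\lambda\nu^2k$. Let $g_k$ be the latent residual from Lemma 5. Then
$$g_k+s_k(G-\nabla h)(u_k)\in G(u_k)+\mathcal N_U(u_k).$$
By (7), this vector has norm at most $(ac_0\nu+2B)s_k\le3Bs_k$. The bound on the gap follows from (2). ∎

## E Proof of the Lower Bound

Write $x=(v,y)\in\mathbb R^{d-4}\times\mathbb R^4$, and identify $\mathbb R^4$ with $\mathbb C^2$. Let
$$t=v_1,\qquad[x]=\sqrt{1+\|x\|^2},\qquad\mathcal V=\{y=0\}.$$

Call a smooth map $\phi$ *tame* if $\|\nabla^j\phi(x)\|\le C_j[x]^{1-j}$ for all $j\ge0$. These are operator norms, and the constants $C_j$ must not depend on $d$. Tame maps are Lipschitz. In each case below, tameness follows from the product and chain rules, because $x$ and $[x]$ are tame. All implied constants are absolute.

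The algorithm will see only the field
$$F_0(x)=2x+(5t+8[x])e_1.$$
Its first coordinate is $\varrho(x):=7t+8[x]\ge[x]\ge1$. It commutes with every rotation that fixes $e_1$.

**Step 1: A spiral on which a monotone operator pulls back to $F_0$.** Let $R=(1+\|v\|^2+\|y\|^2/36)^{1/2}$, and define $Z=(p,q)\in\mathbb C^2$ by
$$p=R\,e^{\mathrm i\log R},\qquad q=(2-\mathrm i)\,t\,e^{\mathrm i\log R}.$$
Let $\Xi(v,y)=(v,\ y+Z(v,y))$. This map is tame, and $\|\partial_yZ\|\le\sqrt7/6<1/2$. So $\Xi$ is a diffeomorphism with bounded inverse Jacobian. On $\mathcal V$, we have $\partial_yZ=0$ and $R=[x]$.

Define $G_0(v,p,q)=(v,\ p-4q,\ q+4p)$, which is the identity plus a skew-symmetric map. Direct differentiation gives
$$\mathrm{Re}(\bar p\,dq)=2R\,dt+t\,dR,\qquad\mathrm{Re}(\bar q\,dp)=t\,dR.$$
Also $|p|^2=R^2$ and $|q|^2=5t^2$. Along $\mathcal V$, therefore,
$$\langle G_0(\Xi),d\Xi\rangle=\langle v,dv\rangle+R\,dR+5t\,dt+8R\,dt=\langle F_0,(dv,0)\rangle.$$
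Put $Y=(p-4q,\ q+4p)$. We have shown that
$$\nabla\Xi^\top G_0(\Xi)=F_0+(0,Y)\qquad\text{on }\mathcal V.\tag{8}$$

**Step 2: Removing the component normal to $\mathcal V$.** Let $\psi$ be a smooth cutoff equal to 1 on $[0,1/2]$ and to 0 on $[1,\infty)$. For constants $A\ge0$ and $\tau_0\in(0,1)$, define
$$\varphi(x)=-\psi\Big(\frac{\|y\|^2}{\tau_0^2[x]^2}\Big)\,\frac{\langle Y(x),y\rangle+\frac A2\|y\|^2}{\varrho(x)},\qquad\Sigma(x)=x+\varphi(x)e_1,\qquad\chi=\Xi\circ\Sigma.$$

On the support of $\varphi$, we have $\|y\|\le\tau_0[x]$. There, the second factor of $\varphi$ is $O((1+A)\|y\|)$, and its $t$-derivative is $O((1+A)\|y\|/[x])$. The $t$-derivative of the cutoff factor is $O(1/[x])$, uniformly in $\tau_0$. Hence $|\partial_t\varphi|=O((1+A)\tau_0)$.

Once $A$ is fixed in Step 3, we choose $\tau_0$ so that $|\partial_t\varphi|\le1/2$. Then $\Sigma$ is a tame bi-Lipschitz diffeomorphism that fixes $0$. It follows that $\chi$ is a tame diffeomorphism whose Jacobian $J$ has a bounded inverse.

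On $\mathcal V$, we have $\varphi=0$ and $\nabla\varphi=(0,-Y/\varrho)$. By (8),
$$J^\top G_0(\chi)=F_0+(0,Y)+\varrho\nabla\varphi=F_0\qquad\text{on }\mathcal V.$$
Define the tame map $\tilde G=J^{-\top}F_0$ on $\mathbb R^d$. It equals $G_0\circ\chi$ on $\mathcal V$.

**Step 3: Infinitesimal monotonicity on $\mathcal V$.** At $x\in\mathcal V$, let $Q_A(z)=\langle\nabla\tilde G\,z,Jz\rangle$. Differentiating $\langle\tilde G,Jz\rangle=\langle F_0,z\rangle$ in direction $z$ gives
$$Q_A(z)=\langle\nabla F_0\,z,z\rangle-\langle\tilde G,\nabla^2\chi[z,z]\rangle.$$
On $\mathcal V$, the only quantity on the right that depends on $A$ is $\nabla^2\chi[z,z]$. It does so through the term $-(A\|z_y\|^2/\varrho)\nabla\Xi\,e_1$. By (8), $\langle\tilde G,\nabla\Xi\,e_1\rangle=\varrho$. Therefore
$$Q_A(z)=Q_0(z)+A\|z_y\|^2.$$

The form $Q_0$ does not depend on $\tau_0$, because the cutoff equals 1 near $\mathcal V$. Its norm is at most an absolute constant $C_0$, since for $A=0$ we have $\|\tilde G\|=O([x])$ and $\|\nabla^2\chi\|=O(1/[x])$ on $\mathcal V$.

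For $z$ tangent to $\mathcal V$, the identity $\tilde G=G_0\circ\chi$ gives $Q_0(z)=\|Jz\|^2\ge\|z\|^2$. Choose $A=2C_0^2+C_0+\frac12$. Then for all $z$,
$$Q_A(z)\ge\|z_v\|^2-2C_0\|z_v\|\|z_y\|+(A-C_0)\|z_y\|^2\ge\tfrac12\|z\|^2.\tag{9}$$

**Step 4: Monotonicity on a thin cone.** Let $\mathcal C=\{x:\|y\|\le\tau^2[x]\}$, where $\tau\le1/4$. Take $x,x'\in\mathcal C$ with $[x]\ge[x']$, and put
$$\Delta=\|x-x'\|,\qquad M=\langle\tilde G(x)-\tilde G(x'),\ \chi(x)-\chi(x')\rangle.$$

Suppose first that $\Delta\le\tau[x]$. The segment from $x$ to $x'$ then lies within $2\tau[x]$ of $(v,0)$. By tameness, $\nabla\tilde G$ and $J$ on this segment differ from their values at $(v,0)$ by $O(\tau)$. So (9) gives $M\ge(\frac12-O(\tau))\Delta^2$.

Suppose instead that $\Delta>\tau[x]$. Then $\|y\|,\|y'\|\le\tau\Delta$. Since $\tilde G$ and $\chi$ are Lipschitz, projecting both points onto $\mathcal V$ changes $M$ by $O(\tau)\Delta^2$. For the projected points, the inner product equals
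$$\|\chi(v,0)-\chi(v',0)\|^2\ge\|v-v'\|^2.$$
So $M\ge(1-O(\tau))\Delta^2$.

We fix a small absolute constant $\tau$ for which $M\ge\Delta^2/4$ in both cases.

**Step 5: Extension.** By Step 4, the map $G_1=\tilde G\circ\chi^{-1}$ is $c_1$-strongly monotone and $C_1$-Lipschitz on $\chi(\mathcal C)$, for absolute constants $0<c_1\le C_1$. Hence $S=\mathrm{Id}-(c_1/C_1^2)G_1$ is Lipschitz on that set with constant $(1-c_1^2/C_1^2)^{1/2}$.

Extend $S$ to $\mathbb R^d$ by Theorem 4, and set $G=(C_1^2/c_1)(\mathrm{Id}-S)$. This operator is $(c_1/2)$-strongly monotone and $(2C_1^2/c_1)$-Lipschitz.

The field $F=J^\top(G\circ\chi)$ equals $F_0$ on $\mathcal C$. Since $0\in\mathcal C$, we have $\|G(\chi(0))\|=O(1)$, and so $\|G(\chi(x))\|=O([x])$. Together with $\|\nabla^2\chi\|=O(1/[x])$, this shows that $F$ is Lipschitz with an absolute constant.

**Step 6: Random rotation.** Let $\mathsf O$ be a uniformly random rotation that fixes $e_1$, and replace $\chi$ by $\chi\circ\mathsf O$. This changes none of the constants. The new field is $x\mapsto\mathsf O^\top F(\mathsf Ox)$, and it equals $F_0(x)$ whenever $\mathsf Ox\in\mathcal C$. For a fixed $x$, applying Lemma 7 to the four coordinates of $y$ gives
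$$\Pr[\mathsf Ox\notin\mathcal C]\le8e^{-(d-1)\tau^4/8}.$$

Run the algorithm on the field $F_0$. Its queries and its output are independent of $\mathsf O$. Take $c\le\tau^4/16$ and $d$ large. By a union bound, with probability at least $1/2$, the rotation sends all these points into $\mathcal C$.

On this event, the run on the rotated instance is identical to the run on $F_0$. The rotated field therefore has norm at least 1 at $\hat\theta$. Since $J$ is bounded, $G$ is Lipschitz and $G(u^*)=0$, the latent distance from $\hat\theta$ to $u^*$ is at least an absolute constant. Averaging over $\mathsf O$ gives one fixed hard instance. ∎

## F External Results

**Theorem 4** (Kirszbraun, 1934). A Lipschitz map from any subset of $\mathbb R^d$ to $\mathbb R^d$ extends to all of $\mathbb R^d$ with the same Euclidean Lipschitz constant.

**Lemma 7** (Ball, 1997, Lemma 2.2). If $X$ is uniform on the unit sphere of $\mathbb R^n$, then $\Pr[|X_1|>\epsilon]\le2e^{-n\epsilon^2/2}$ for $0\le\epsilon<1$.
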